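# A Finite Dictionary at a Fixed Sampling Time Determines the Koopman Semigroup of a Generic Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of stochastic dynamic mode decomposition lets the sampling time vanish and the dictionary grow. We show that neither limit is needed to determine a generic diffusion. We consider uniformly elliptic diffusions on $\mathbb R^d$ with bounded coefficients, which have $n=d(d+3)/2$ coefficient functions. Fix a smooth diffusion matrix and $n+1$ observables satisfying an explicit nondegeneracy condition. For a Baire-generic smooth drift and all but countably many sampling times, the conditional expectations of these observables on any open set determine both coefficients on that set. For a generic pair of coefficients, the conditional mean, the covariance and one scalar third moment suffice at any prescribed sampling time. The third moment cannot be dropped: in every dimension and at every sampling time, an open set of periodic diffusions share their conditional mean and covariance with a different diffusion.

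**Keywords:** stochastic Koopman operator, identifiability, Kramers–Moyal coefficients, low-frequency data, inverse parabolic problem

## 1 Introduction

Stochastic models in climate science, fluid mechanics and molecular dynamics are often fitted to pairs of snapshots. The instrument fixes the time $\Delta t$ between snapshots, and the initial states may cover only part of the state space. Regression on such data estimates $\mathcal K^{\Delta t}\Psi$, the image of a finite dictionary $\Psi$ under the Koopman operator.

Extended dynamic mode decomposition [3] projects this image onto the span of the dictionary, and converges as the dictionary grows [4]. Its generator version [5] and Stochastic Dynamic Mode Decomposition (SDMD) [1] use the drift and diffusion coefficients. Xu et al. [1, Appendix D] estimate these coefficients from the conditional mean and variance. They analyze SDMD through three successive limits: large data, vanishing sampling time and large dictionary. The second-order scheme of [2] also needs the coefficients and a growing dictionary. This leaves a basic question. Do the last two limits supply missing information, or does $\mathcal K^{\Delta t}\Psi$ already determine the dynamics?

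Several lines of work bear on this question. In [6, 7, 8], and recently in [9], models are fitted to the first two conditional moments at a finite lag. Nonparametric use of this method presupposes that those moments determine the model. In [10, 11], a scalar diffusion is recovered from its invariant density and one eigenpair, so the observable depends on the unknown operator. In [12], the diffusivity of a multidimensional reversible diffusion is recovered from the entire transition operator. For parabolic equations with final-time data, [13] proves uniqueness under monotonicity conditions, and [14] obtains generic well-posedness by Fredholm theory. In [15], an elliptic operator is reconstructed, up to natural invariances, from $d(d+3)/2$ solutions. The parabolic problem is harder because the time derivatives of the solutions are not observed.

We know of no earlier global uniqueness theorem for both coefficients from a fixed finite dictionary at a lag that need not be small or large. Our contributions are as follows.

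- **Identification from $n+1$ Observables.** For bounded, uniformly elliptic coefficients, a nondegenerate dictionary of size $n+1$ identifies a diffusion with generic drift at all but countably many lags (Theorem 3.4). Data on an open set determine the coefficients there, although trajectories leave that set between snapshots. Reversibility and stationarity are not assumed.
- **One Limit Instead of Three.** For an identified diffusion, least squares over a compact class is consistent with the dictionary and the lag held fixed (Corollary 3.6).
- **Stability.** Against any compact class of periodic competitors, recovery is Lipschitz stable on an open dense set of periodic scalar diffusions. This extends to higher dimensions under a rank condition (Theorem 5.1).
- **Failure of Mean and Covariance.** The $n$ moments of order at most two fail to identify an open set of periodic diffusions (Theorem 6.1).

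Section 2 fixes the setting. Section 3 states the identification results, and Section 4 proves them. Section 5 treats stability, Section 6 constructs the counterexample, and Section 7 discusses what remains open.

## 2 Stochastic Koopman Operator

For non-integer $\tau>0$, let $C^\tau$ be the Hölder space of bounded functions with bounded derivatives. Give $C^\infty=\bigcap_\tau C^\tau$ its Fréchet topology. A *diffusion* is a pair $(a,b)$ on $\mathbb R^d$ that lies in some $C^\tau$, with $a$ symmetric and uniformly positive definite. We identify it with its generator and write

$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t,\qquad \mathcal A=a^{ij}\partial_{ij}+b^i\partial_i,\qquad \mathcal K^tf(x)=\mathbb E_xf(X_t).$$

Repeated indices are summed, $a(\xi,\eta)=a^{ij}\xi_i\eta_j$, and $n=d(d+3)/2$.

A *dictionary* is a smooth map $\Psi:\mathbb R^d\to\mathbb R^N$ whose derivatives of all orders grow at most polynomially. The function $u(t)=\mathcal K^t\Psi$ solves $\partial_tu=\mathcal Au$. It is locally bounded in terms of $\Psi$ and the suprema of the coefficients.

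We use three standard facts [17, Chapter IV], [18, Chapters 3 and 5]. Conjugation by a polynomial weight reduces them to the case of bounded $\Psi$.

- **(F1) Schauder estimates.** If the coefficients are $C^\tau$ on a ball, then each $\partial_t^ku(t)$, $t>0$, is $C^{\tau+2}$ on smaller balls. The bounds are uniform given bounds on the coefficients, ellipticity, $u$, $t$ and $1/t$. If $\tau>2$, then $u(t)\to\Psi$ in $C^4_{\rm loc}$ as $t\downarrow0$.
- **(F2) Analyticity in time.** For $C^\tau$ coefficients, $t\mapsto u(t)\in C^{\tau+2}_{\rm loc}$ is real analytic on $(0,\infty)$.
- **(F3) Analyticity in the coefficients.** The map $(a,b)\mapsto u(t)$ is real analytic from $C^\tau$ to $C^{\tau+2}_{\rm loc}$.

## 3 Identification from a Finite Dictionary

**Notation.** For $u:\mathbb R^d\to\mathbb R^{n+1}$, there are $n$ vectors $\partial_iu$ and $\partial_{ij}u$ with $i\le j$. Define a normal $\nu$, a symmetric cubic form $C$ and its trace $\theta$ by

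$$\nu\cdot z=\det\big((\partial_iu)_i,(\partial_{ij}u)_{i\le j},z\big),\qquad C_{ijk}=\nu\cdot\partial_{ijk}u,\qquad \theta_k=a^{ij}C_{ijk}.$$

**Definition 3.1.** The map $u$ is *nondegenerate* at a point if, at that point:

- (N1) the matrix $C(\zeta,\cdot,\cdot)$ is invertible for some $\zeta\in\mathbb R^d$;
- (N2) $\theta\ne0$;
- (N3) when $d=1$, also $\nu\cdot\mathcal A^2u\neq0$.

These conditions do not depend on coordinates. Condition (N1) implies that the $n$ vectors above are independent. Let $\mathfrak D(u)$ be the sum of the squared coefficients of the polynomial $\zeta\mapsto\det C(\zeta,\cdot,\cdot)$, multiplied by $|\theta|^2$, and also by $(\nu\cdot\mathcal A^2u)^2$ if $d=1$. Nondegeneracy means $\mathfrak D(u)>0$.

**Assumption 3.2.** We have $a\in C^\infty$ and $N=n+1$, and $\Psi$ satisfies (N1) and (N2) on a dense set.

The main example is the *moment dictionary*

$$\Psi_{\rm mom}(x)=\Big((x_i)_i,\ (x_ix_j)_{i\le j},\ \textstyle\sum_ix_i^3\Big).$$

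Here $C(\zeta,\cdot,\cdot)$ is a nonzero multiple of $\operatorname{diag}(\zeta)$, so (N1) and (N2) hold everywhere for every $a$.

We also use an explicit condition on the drift. Fix $\varphi\in C_c^\infty(\mathbb R^d)$ with integral one. The local Fourier coefficient of $f$ at $x_0$ is

$$I_\omega(f)=|\omega|^{d/2}\int f(x)\,e^{-i\omega\cdot x}\,\varphi\big(|\omega|^{1/2}(x-x_0)\big)\,dx .$$

**Definition 3.3.** Let $s>2$ be non-integer. A bounded sequence $(b_j)$ in $C^s$ *excites* $x_0$ if, for a dense set of unit vectors $\xi$, the limits

$$\lim_j\lambda_j^sI_{\lambda_j\xi}(b_j)$$

span $\mathbb C^d$. Here $\lambda_j\to\infty$ ranges over the sequences for which the limit exists. A drift $b\in C^s$ is *rough* if the constant sequence $b$ excites a dense set of points.

The order $s$ may be arbitrarily large. Lemma 4.2 shows that rough drifts are dense in $C^s$.

### 3.1 Main Results

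We say that $(a,b)$ is *identified by $\Psi$ at lag $\Delta t$* if, for every open $\mathcal O\subset\mathbb R^d$ and every diffusion $(\tilde a,\tilde b)$,

$$\tilde{\mathcal K}^{\Delta t}\Psi=\mathcal K^{\Delta t}\Psi\ \text{ on }\mathcal O\quad\Longrightarrow\quad(\tilde a,\tilde b)=(a,b)\ \text{ on }\mathcal O .$$

The competitor need only be Hölder continuous. It is not assumed to be generic, close to $(a,b)$, or known outside $\mathcal O$. For $\mathcal O=\mathbb R^d$, identification determines the whole semigroup.

**Theorem 3.4.** Suppose Assumption 3.2 holds. There is a residual set $\mathcal G\subset C^\infty$ of drifts, depending on $a$ and $\Psi$, with the following property. If $b\in\mathcal G$, or if $b$ is rough, then $(a,b)$ is identified by $\Psi$ at all but countably many lags.

**Corollary 3.5.** Prescribe any $\Delta t>0$. The diffusions identified by $\Psi_{\rm mom}$ at lag $\Delta t$ contain a residual subset of each of the following classes:

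1. all $C^\infty$ diffusions;
2. all $\mathbb Z^d$-periodic $C^\infty$ diffusions;
3. all $C^\infty$ diffusions with a given constant matrix $a$.

### 3.2 Estimation in the Limit of Large Data

Let $(x_k,y_k)_{k\le m}$ be independent snapshot pairs at lag $\Delta t$, with $x_k\sim\rho$. Assume that $\rho$ has finite moments of all orders and that its support contains an open set $\mathcal O$. Let $\mathcal C$ be a class of diffusions with common Hölder and ellipticity bounds, closed under locally uniform convergence. Choose

$$\widehat{\mathcal A}_m\in\operatorname*{argmin}_{\tilde{\mathcal A}\in\mathcal C}\ \frac1m\sum_{k=1}^m\big|\Psi(y_k)-\tilde{\mathcal K}^{\Delta t}\Psi(x_k)\big|^2 .$$

**Corollary 3.6.** Suppose $\mathcal A\in\mathcal C$ is identified by $\Psi$ at lag $\Delta t$. Almost surely, the coefficients of $\widehat{\mathcal A}_m$ converge to $(a,b)$ locally uniformly on $\mathcal O$. If $\mathcal O=\mathbb R^d$, then $\widehat{\mathcal K}_m^tf\to\mathcal K^tf$ locally uniformly in $(t,x)$ for every bounded continuous $f$.

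## 4 Identifiability Analysis

Suppose two diffusions produce the same data $u$. Then $\mathcal Au$ and $\tilde{\mathcal A}u$ are time derivatives of solutions, so by (F1) each is two derivatives smoother than the coefficients. This forces cancellations at high frequency. We show that both sets of cancellations can occur only if the generators agree.

### 4.1 High-Frequency Amplitudes

The following calculus is an elementary form of Bony's paralinearization [16]. Fix $x_0$, a unit vector $\xi$ and a sequence $\lambda_j\to\infty$. Take limits in $j$ along one fixed nonprincipal ultrafilter.

For a sequence $f=(f_j)$, we write $f\in C^\tau$ if it is bounded in $C^\tau$ on a fixed neighborhood of $x_0$. We put

$$f(x_0)=\lim_jf_j(x_0),\qquad [f]_\tau=\lim_j\lambda_j^\tau I_{\lambda_j\xi}(f_j).$$

**Lemma 4.1.** Let $\tau>0$ be non-integer and $f,g\in C^\tau$. Then $I_{\lambda_j\xi}(f_j)=O(\lambda_j^{-\tau})$, and:

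1. $[f]_\tau=0$ if $f\in C^{\tau+1}$;
2. $[\partial_kf]_{\tau-1}=i\xi_k[f]_\tau$ if $\tau>1$;
3. $[fg]_\tau=f(x_0)[g]_\tau+g(x_0)[f]_\tau$.

*Proof.* Write $I(f,\varphi)$ to display the window. Let $D_\lambda$ be the difference operator with step $\pi\xi/\lambda$. This shift reverses the sign of the exponential, so

$$I(f,\varphi)=-\tfrac12I(D_\lambda f,\varphi)+\lambda^{-1/2}I(f,\varphi_1),$$

where $\varphi_1$ is a difference quotient of $\varphi$. Iteration gives, for $k=\lceil\tau\rceil$,

$$I(f,\varphi)=I(D_\lambda^kf,\varphi_*)+O(\lambda^{-k}),$$

with $\varphi_*$ bounded in $C_c^\infty$ and independent of $f$. Since $D_\lambda^kf=O(\lambda^{-\tau})$, the bound and part 1 follow.

On the shrinking window, the discrete Leibniz rule gives

$$D_\lambda^k(f_jg_j)=f_j(x_0)D_\lambda^kg_j+g_j(x_0)D_\lambda^kf_j+o(\lambda^{-\tau}).$$

This proves part 3. Part 2 follows from $I(\partial_kf,\varphi)=i\lambda\xi_kI(f,\varphi)-\lambda^{1/2}I(f,\partial_k\varphi)$. ∎

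**Lemma 4.2.** Let $s>2$ be non-integer.

1. There is a sequence $(h_j)$ of periodic trigonometric polynomials that is bounded in $C^s$, tends to zero in $C^{s'}$ for every $s'<s$, and excites every point.
2. There is $h\in C^s$ such that, for every $b\in C^s$, the drift $b+\delta h$ is rough for all but countably many $\delta$.

*Proof.* Choose nonzero $\omega_k\in2\pi\mathbb Z^d$ with $|\omega_{k+1}|\ge2|\omega_k|$, and coordinate vectors $e^{(k)}$. Arrange that every pair of a lattice direction and a coordinate vector occurs infinitely often. The lacunary series

$$h=\sum_k|\omega_k|^{-s}\cos(\omega_k\cdot x)\,e^{(k)}$$

and all its subseries are uniformly bounded in $C^s$. Rapid decay of $\hat\varphi$ gives $|\omega_k|^sI_{\omega_k}(h)-e^{(k)}/2\to0$ at every point. The same holds for subseries containing the $k$th term.

For part 1, let $h_j$ be a finite block of terms that starts at $k=j$ and contains the first $j$ pairs.

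For part 2, fix a rational point and a lattice direction. For each coordinate vector, pass to a subsequence along which the scaled coefficients of $b$ converge. The resulting $d$ limits for $b+\delta h$ are the columns of a matrix $Q+\delta I/2$. It is singular for at most $d$ values of $\delta$. ∎

### 4.2 Rigidity of Matching Diffusions

Let $B$ be a ball centered at $x_0$ on which $D\Psi\neq0$, and let $L\ge2$. Call $(\mathcal A,\tilde{\mathcal A})$ a *$(B,L)$-match* if $\|(\tilde a,\tilde b)\|_{C^{1/L}}\le L$, $\tilde a\ge I/L$, and for some $\Delta t\in[1/L,L]$,

$$\tilde{\mathcal K}^{\Delta t}\Psi=\mathcal K^{\Delta t}\Psi,\qquad \mathfrak D(\mathcal K^{\Delta t}\Psi)\ge1/L\qquad\text{on }B.$$

Put $c=\operatorname{tr}(a^{-1}\tilde a)/d$ and $\beta=\tilde b-cb$. Define five defects:

$$\delta_1=\tilde a-ca,\qquad\delta_2=\begin{cases}ac'+\beta,&d=1,\\0,&d\ge2,\end{cases}\qquad\delta_3=\beta,\qquad\delta_4=\nabla c,\qquad\delta_5=c-1.$$

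The proof below shows that these derivatives exist. When $\delta_1=0$, we have $\tilde{\mathcal A}=c\mathcal A+\beta\cdot\nabla$, and all the defects are tensors. They all vanish exactly when $\tilde{\mathcal A}=\mathcal A$.

**Proposition 4.3.** Let $(\mathcal A_j,\tilde{\mathcal A}_j)$ be $(B,L)$-matches. Suppose $(a_j)$ is uniformly elliptic and bounded in $C^{s+2}$, and $(b_j)\subset C^s$ excites $x_0$. Let $1\le k\le5$. If $\delta_1,\dots,\delta_{k-1}$ vanish on $B$ for every $j$, then $\delta_k(x_0)\to0$ along the ultrafilter.

*Proof.* We suppress $j$ and shrink the neighborhood of $x_0$ finitely many times. Let $u$ be the common data. Let $v,w$ and $\tilde v,\tilde w$ be the first two time derivatives of the two solutions at time $\Delta t$. Then

$$\mathcal Au=v,\qquad\mathcal Av=w,\qquad\tilde{\mathcal A}u=\tilde v,\qquad\tilde{\mathcal A}\tilde v=\tilde w. \tag{1}$$

**Regularity and coordinates.** By (F1), $u,v,w\in C^{s+2}$. The third equation of (1) is a linear system for $(\tilde a,\tilde b)$ whose matrix has a left inverse in $C^s$. Alternating this observation with (F1) gives $(\tilde a,\tilde b)\in C^s$ and $\tilde v,\tilde w\in C^{s+2}$.

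Choose $d$ components $m$ of $u$ whose Jacobian $J$ is uniformly invertible near $x_0$. Use $y=m(x)$ as coordinates, and set $\sigma=s+1$. The new diffusion matrix is $JaJ^\top\in C^\sigma$. The new drifts consist of components of $v$ and $\tilde v$. Repeating the preceding argument in the $y$ coordinates gives

$$a,\tilde a,\nu\in C^\sigma,\qquad u,v,w,\tilde v,\tilde w,b,\tilde b\in C^{\sigma+2}. \tag{2}$$

Define the amplitudes of functions of $y$ by composing with $m$. Since $m\in C^{s+2}$ and $J^{-1}\in C^{s+1}$, Lemma 4.1 remains valid for $\tau\le\sigma$, with $\xi$ replaced by $\eta=J(x_0)^{-\top}\xi$. In amplitude identities, all factors outside brackets are evaluated at $x_0$.

**Basic amplitudes.** Let $e=[b]_s$ in the original coordinates. There $\mathcal Am\in C^{s+2}$, so $a(\xi,\xi)[m]_{s+2}=Je$. The product rule applied to $JaJ^\top$ now gives, in the $y$ coordinates,

$$\alpha:=[a]_\sigma=i\,(\epsilon\otimes a\eta+a\eta\otimes\epsilon),\qquad\epsilon=\frac{Je}{a(\eta,\eta)}. \tag{3}$$

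By excitation, the vectors $\epsilon$ span $\mathbb C^d$ for a dense set of directions $\eta$. Any linear relation for $\alpha$ obtained below therefore holds for all $\epsilon$ in these directions.

The tensor $[\partial_{ijk}u]_{\sigma-1}=i\eta_k[\partial_{ij}u]_\sigma$ is symmetric, so $[\partial_{ij}u]_\sigma=\eta_i\eta_jz$ for some vector $z$. Taking the amplitude of $\mathcal Au=v$ at order $\sigma$ yields

$$z=-\frac{\alpha^{ij}\partial_{ij}u}{a(\eta,\eta)}. \tag{4}$$

In particular $\nu\cdot z=0$, and hence $[C_{ijk}]_{\sigma-1}=0$.

**Case $k=1$.** By (1) and (2),

$$(\tilde{\mathcal A}\mathcal A-\mathcal A\tilde{\mathcal A})u=\tilde{\mathcal A}v-\mathcal A\tilde v\in C^\sigma .$$

The left side is $T^{ijk}\partial_{ijk}u+T^{ij}\partial_{ij}u+T^i\partial_iu$, where $T^i\in C^\sigma$ and

$$T^{ijk}=2(\tilde a^{kl}\partial_la^{ij}-a^{kl}\partial_l\tilde a^{ij}),\qquad T^{ij}=\tilde a^{kl}\partial_{kl}a^{ij}-a^{kl}\partial_{kl}\tilde a^{ij}\pmod{C^{\sigma-1}}.$$

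Take amplitudes at order $\sigma-2$. Independence of the vectors $\partial_{ij}u$ gives $a(\eta,\eta)[\tilde a]_\sigma=\tilde a(\eta,\eta)\alpha$.

Multiplying the commutator identity by $\nu$ gives $T^{ijk}C_{ijk}\in C^\sigma$. Its amplitude at order $\sigma-1$ vanishes, so by (3),

$$C(\epsilon,a\eta,\zeta)=0\ \text{ for all }\epsilon,\qquad\zeta=\tilde a\eta-\frac{\tilde a(\eta,\eta)}{a(\eta,\eta)}\,a\eta .$$

By (N1), $C(a\eta,\cdot,\cdot)$ is invertible outside a proper algebraic set of $\eta$. Thus $\zeta=0$ for a dense set of directions. Every direction is then an eigenvector of $a^{-1}\tilde a$, which proves $\delta_1(x_0)=0$.

In all remaining cases, $\delta_1=0$ on $B$ and

$$\tilde v=cv+\beta^i\partial_iu. \tag{5}$$

The vectors $v,\partial_1u,\dots,\partial_du$ are uniformly independent, so $c,\beta\in C^{\sigma+1}$.

**Case $k=2$.** Only $d=1$ needs proof. The vectors $u',v,v'$ form a $C^{\sigma+1}$ frame of $\mathbb R^3$, because $\nu\cdot v'=aC\ne0$. Write $f^\sharp$ for the $v'$ coordinate of $f$ in this frame. Differentiating (5) and using $u''=(v-bu')/a$ gives

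$$\tilde v'=cv'+g_1v+g_2u',\qquad g_1=\delta_2/a. \tag{6}$$

As coordinates of $\tilde v'$, both $g_1$ and $g_2$ lie in $C^{\sigma+1}$.

Substituting (6) into $\tilde w=c(a\partial+b)\tilde v'+\beta\tilde v'$ gives

$$\tilde w^\sharp=c^2w^\sharp+2c\,ag_1.$$

Hence $ag_1\in C^{\sigma+1}$, and its amplitude $\alpha g_1(x_0)$ vanishes. Since $\alpha$ can be nonzero, $\delta_2(x_0)=0$.

**Case $k=3$, $d=1$.** Now $g_1=0$ on the neighborhood. The same substitution gives

$$\tilde w=c^2w+cg_2v+g_3u'$$

for some $g_3\in C^{\sigma+1}$. Differentiate and take the $v'$ coordinate:

$$(\tilde w')^\sharp=c^2(w')^\sharp+2cc'w^\sharp+cg_2 .$$

Thus $c'w^\sharp\in C^{\sigma+1}$. Also $a\,c'w^\sharp=-\beta w^\sharp\in C^{\sigma+1}$, so $\alpha\,c'w^\sharp=0$ at $x_0$. Condition (N3) says that $w^\sharp\ne0$. Therefore $\beta(x_0)=-(ac')(x_0)=0$.

**Case $k=3$, $d\ge2$.** Differentiate (5) in $y_l$ and take amplitudes at order $\sigma$:

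$$0=[\partial_lc]_\sigma\,v+[\partial_l\beta^i]_\sigma\,\partial_iu+(\beta\cdot\eta)\,\eta_lz.$$

By (4), $(\beta\cdot\eta)\alpha$ is a multiple of $a$. For $\epsilon=a\eta$, the matrix $\alpha$ has rank one, whereas $a$ has rank $d\geq 2$. Thus $\beta\cdot\eta=0$ for a dense set of directions, and $\beta(x_0)=0$.

**Case $k=4$.** Here $\tilde v=cv$, so $c\in C^{\sigma+2}$. By (1),

$$\tilde w/c=cw+2a^{ij}\partial_ic\,\partial_jv+(\mathcal Ac)\,v .$$

Take amplitudes at order $\sigma$ and multiply by $\nu(x_0)$. Since $\nu\cdot v=0$ and $\nu\cdot\partial_jv=\theta_j$, we get $\alpha(\nabla c,\theta)=0$. By (3),

$$a(\eta,\theta)\,\nabla c+a(\eta,\nabla c)\,\theta=0 .$$

Using (N2), choose $\eta$ with $a(\eta,\theta)\ne0$. Pairing with $a\eta$ gives $a(\eta,\nabla c)=0$, and then $\nabla c(x_0)=0$.

**Case $k=5$.** Return to the original coordinates. Now $\tilde{\mathcal A}=c\mathcal A$ on $B$ with $c$ constant. By induction, $\partial_t^l\tilde u(\Delta t)=c^l\partial_t^lu(\Delta t)$ on $B$ for all $l$. By (F2),

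$$\tilde u(\Delta t+t)=u(\Delta t+ct)\quad\text{on }B$$

as long as both time arguments are positive.

Suppose $\lim c\ne1$, and let the smaller time argument tend to zero. On $B$ we obtain $\Psi=u((1-c)\Delta t)$ if $c<1$, and $\Psi=\tilde u((1-1/c)\Delta t)$ if $c>1$. These times stay away from zero, so (F1) gives $\mathcal A\Psi\in C^{s+2}$. Taking amplitudes at order $s$ yields $D\Psi(x_0)e=0$ for a spanning set of vectors $e$. This contradicts $D\Psi(x_0)\ne0$. ∎

### 4.3 Proofs of the Main Results

**Proof of Theorem 3.4.** We first show that the data are nondegenerate on a dense set. Conditions (N1) and (N2) for $\Psi$ hold on an open dense set. When $d=1$,

$$\nu\cdot\mathcal A^2\Psi=2a(a'+b)\,C+a^2\,\nu\cdot\Psi''''. \tag{7}$$

If this vanishes on an interval where $C\ne0$, then $b$ is smooth there, which is impossible for rough $b$. For smooth $b$, nonvanishing of (7) at a given point with $C\neq0$ is an open dense condition. Thus, for rough drifts and for a residual set of smooth drifts, $\mathfrak D(\Psi)>0$ on a countable dense set.

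At each point of that set, $t\mapsto\mathfrak D(\mathcal K^t\Psi)$ is analytic and has a positive limit at zero. It therefore has countably many zeros. Exclude all these lags. At each remaining lag, the set

$$\Omega=\{x:\mathfrak D(\mathcal K^{\Delta t}\Psi)(x)>0,\ D\Psi(x)\ne0\}$$

is open and dense. By continuity, it suffices to prove equality of the coefficients on balls $B_0$ with closure in $\mathcal O\cap\Omega$.

Suppose $b$ is rough. Apply Proposition 4.3 to the constant sequence at each excited point of $B_0$. By density, $\delta_1=0$ on $B_0$. Repeating this for $k=2,\dots,5$ gives $\tilde{\mathcal A}=\mathcal A$ on $B_0$.

For smooth drifts, consider balls $B$ with rational center $x_0$ and rational radius, and integers $L\ge 2$. Let $Z(k,B,L)$ be the set of drifts that admit a $(B,L)$-match with

$$\delta_1=\dots=\delta_{k-1}=0\ \text{ on }B,\qquad|\delta_k(x_0)|\ge1/L .$$

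If equality fails on some $B_0$, consider the first defect that does not vanish identically there. It places $b$ in one of these countably many sets.

Suppose $Z(k,B,L)$ is dense in a neighborhood of some $b\in C^\infty$. That neighborhood contains all smooth drifts that are $C^{s'}$-close to $b$, for some $s'$. Take a non-integer $s>\max(s',2)$ and the sequence $h_j$ of Lemma 4.2. For large $j$, choose $b_j\in Z(k,B,L)$ with

$$\|b_j-b-h_j\|_{C^{s+1}}\le1/j .$$

By Lemma 4.1, $(b_j)$ excites $x_0$. This contradicts Proposition 4.3. Hence each $Z(k,B,L)$ is nowhere dense. ∎

**Proof of Corollary 3.5.** The preceding argument shows that the sets $Z(k,B,L)$, now regarded as sets of pairs, are nowhere dense in all three classes. Indeed, $h_j$ is periodic, and Proposition 4.3 allows $a$ to vary. It remains to show that, for each rational $x$, the open condition $\mathfrak D(\mathcal K^{\Delta t}\Psi_{\rm mom})(x)>0$ is dense.

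In the first two classes, add a small constant to $b$ if necessary so that $\mathfrak D(\Psi_{\rm mom})(x)>0$. Replacing $\mathcal A$ by $\kappa\mathcal A$ replaces the lag by $\kappa\Delta t$. By (F2), the condition holds for values of $\kappa$ arbitrarily close to one.

In the third class, join $b$ to a nonzero constant drift by a segment. At that endpoint, $\mathcal K^{\Delta t}\Psi_{\rm mom}$ is an invertible affine image of $\Psi_{\rm mom}$. It is therefore nondegenerate, using (7) if $d=1$. By (F3), the condition fails at only finitely many points of the segment. ∎

**Proof of Corollary 3.6.** The class $\mathcal C$ is compact under locally uniform convergence. Such convergence implies weak convergence of the processes, locally uniformly in the starting point [19, Chapter 11]. Together with uniform moment bounds, this makes the loss continuous on $\mathcal C$, with an integrable envelope.

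By the uniform law of large numbers, the empirical criterion converges uniformly and almost surely to

$$\text{constant}+\int|\tilde{\mathcal K}^{\Delta t}\Psi-\mathcal K^{\Delta t}\Psi|^2\,d\rho .$$

Every limit point of $\widehat{\mathcal A}_m$ therefore has the true data on $\mathcal O$, and so equals $\mathcal A$ there. The last assertion follows from the same weak convergence. ∎

## 5 Stability for Periodic Systems

Fix $\gamma\in(0,1)$ and $\Delta t>0$. Let $\mathcal P$ be the set of $\mathbb Z^d$-periodic diffusions in $C^\gamma$. The mean displacement $M=\mathbb E_xX_t-x$ and the covariance $V=\operatorname{Cov}_xX_t$ are periodic. They vanish at $t=0$ and solve

$$\partial_t(M,V)=\big(\mathcal AM+b,\ \mathcal AV+2(I+DM)\,a\,(I+DM)^\top\big)=:\mathcal M_t(x)(a,b). \tag{8}$$

Here $\mathcal M_t(x)$ is an $n\times n$ matrix built from the first two spatial derivatives of $(M,V)$. Call $\mathcal A$ *regular* if $\mathcal M_{\Delta t}$ is invertible everywhere. This can be checked from the data.

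Define analytic maps from $\mathcal P$ into periodic $C^{2+\gamma}$ functions by

$$F(\mathcal A)=(M,V)(\Delta t),\qquad\Phi(\mathcal A)=\Big(F(\mathcal A),\ \textstyle\sum_i\mathbb E_x(X^i_{\Delta t}-x_i)^3\Big).$$

Knowing $\Phi$ is equivalent to knowing $\mathcal K^{\Delta t}\Psi_{\rm mom}$. Let $\mathcal S$ be the connected component of $(I,0)$ in the open set of regular smooth periodic diffusions.

**Theorem 5.1.** For every compact $\mathcal C\subset\mathcal P$, there is an open dense set of $\mathcal A\in\mathcal S$ for which

$$\|\tilde{\mathcal A}-\mathcal A\|_{C^\gamma}\le C_{\mathcal A,\mathcal C}\,\|\Phi(\tilde{\mathcal A})-\Phi(\mathcal A)\|_{C^{2+\gamma}}\qquad\text{for all }\tilde{\mathcal A}\in\mathcal C .$$

If $d=1$, then $\mathcal S$ contains every smooth periodic diffusion.

The proof uses the following lemma, which applies the Fredholm method of [14].

**Lemma 5.2.**

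1. If $\mathcal A$ is regular, then $DF(\mathcal A)$ is Fredholm of index zero. If also $F(\mathcal A)$ is smooth, then $\mathcal A$ is smooth.
2. $DF$ is invertible on an open dense subset of $\mathcal S$.
3. Every smooth periodic scalar diffusion is regular. So is its product with a $(d-1)$-dimensional Brownian motion, and $DF$ is invertible at this product for a dense set of scalar factors.

*Proof.* Let $z$ be the variation of $(M,V)$ under a variation $E$ of the coefficients. At time $\Delta t$, linearizing (8) gives

$$(1-\mathcal A)z=\mathcal M_{\Delta t}E-\partial_tz+\text{terms of order at most one in }z .$$

Apply Schauder estimates to the linearized system and, for $t\ge\Delta t/2$, to its time derivative. They bound $z(\Delta t)$ and $\partial_tz(\Delta t)$ in $C^{2+\gamma}$ by a multiple of $\|E\|_{C^\gamma}$. Hence $(1-\mathcal A)DF$ is a compact perturbation of an invertible multiplication operator. Since $1-\mathcal A$ is invertible, $DF$ has index zero. Smoothness follows by iterating $(a,b)=\mathcal M_{\Delta t}^{-1}\partial_t(M,V)$ with (F1).

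At constant $a$ and $b=0$, the operator $DF$ is triangular. Its diagonal entries are nonzero multiples of $\int_0^{\Delta t}\mathcal K^tdt$, whose Fourier multiplier never vanishes. So it is invertible. The analytic Fredholm theorem, applied along successive segments in $\mathcal S$, proves part 2.

For $d=1$, put $m=\mathcal K^tx$ and $q=\mathcal K^tx^2$. The maximum principle gives $m'>0$. The ratio $r=q'/m'$ solves

$$\partial_tr=ar''+(a'+b+2am''/m')\,r'.$$

Its derivative is periodic and initially equals 2, so $r'>0$. Thus $m'q''-m''q'>0$, which is regularity.

For the product, $\mathcal M_{\Delta t}$ consists of this scalar block and diagonal entries $1$, $2$ and $2m'$. So the product is regular. Apply the analytic Fredholm theorem along the segment from the scalar factor to $(1,0)$ to finish part 3. ∎

**Proof of Theorem 5.1.** By Corollary 3.5 and Lemma 5.2, a dense set of $\mathcal A_0\in\mathcal S$ are identified and have $DF(\mathcal A_0)$ invertible. For such $\mathcal A_0$, the map $F$ is bi-Lipschitz on an open neighborhood $U$. The compact set $\Phi(\mathcal C\setminus U)$ has positive distance from $\Phi(\mathcal A_0)$. These two facts give the inequality for all $\mathcal A$ near $\mathcal A_0$. The last assertion follows from Lemma 5.2(3) and convexity. ∎

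**Remark 5.3.** Trigonometric polynomial coefficients are dense in the open set of Theorem 5.1. In this setting, stable recovery does not require the true drift to contain arbitrarily high frequencies.

## 6 Application: An Oscillator Sampled Once per Period

**Theorem 6.1.** For every $d\ge1$ and $\Delta t>0$, there is a nonempty open set of smooth periodic diffusions with the following property. Each has the same conditional mean and covariance at lag $\Delta t$, from every starting point, as a different smooth periodic diffusion.

Rescale time so that $\Delta t=1$, and first take $d=1$. Write $\langle\cdot\rangle$ for the average over a period. Let

$$f(\tau)=\tau+\frac{3}{8\pi}\sin2\pi\tau,\qquad r=f''/f',\qquad\ell=(f')^{-2}.$$

A parameter $p=(\psi,g,\mu,\kappa)$ consists of two smooth periodic functions of mean zero, with $g>-1$, and two real numbers. Let $\mathcal A_\varepsilon(p)$ be the image of

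$$\mathcal B=(1+\varepsilon^2\kappa)\,\partial+\varepsilon(1+g+\varepsilon\mu)\,\partial^2$$

under the change of variable $x=f(\tau+\varepsilon\psi(\tau))$. It describes a weakly noisy phase that advances by about one period between snapshots. Put $G=g-\langle g^2\rangle$, and define $R(p)=(R_1,R_2)$ by

$$R_1=\kappa+\psi''+2(r'-2r^2)G,\qquad R_2=\mu+2\psi'+G'+6rG .$$

**Lemma 6.2.** $F(\mathcal A_\varepsilon(p))$ has a full asymptotic expansion in $\varepsilon$, valid in every $C^k$ and uniformly for bounded families of smooth parameters. The terms of orders zero and one do not depend on $p$. The term of order two is a fixed invertible affine function of $R(p)$.

*Proof.* Let $T$ be translation by one, and let $\alpha=1+g$. Iterate Duhamel's formula in the frame moving at unit speed. The maximum principle bounds all spatial derivatives uniformly in $\varepsilon$, so this gives an expansion to every order. It begins

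$$e^{\mathcal B}=T\Big(I+\varepsilon\partial^2+\varepsilon^2\Big(\mu\partial^2+\kappa\partial+\int_0^1\!\!\int_0^t\alpha(\cdot-t)\,\partial^2\alpha(\cdot-t')\,\partial^2\,dt'dt\Big)+\cdots\Big).$$

The double integral equals $\frac12\partial^4+2G\partial^3+G'\partial^2$. Conjugation by $\tau\mapsto\tau+\varepsilon\psi$ adds $2\psi'\partial^2+\psi''\partial$ at order two.

The two moments are obtained by applying the result to $h=f$ and $h=f^2$. Both functions satisfy

$$h'''=3rh''+(r'-2r^2)h'.$$

The term of order two is therefore $T(\frac12h''''+R_2h''+R_1h')$. The Wronskian of the two derivatives $h'$ is $2(f')^3\ne0$. ∎

**Lemma 6.3.** There are parameters $p_\pm$ with $g_+\ne g_-$ and $R(p_+)=R(p_-)$, at both of which $DR$ is a bijection onto pairs of smooth periodic functions.

*Proof.* The pair $(\psi,\mu)$ can be chosen uniquely to give any prescribed $R_2$. The remaining information in $R$ is

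$$R_2'-2R_1=(\partial+4r)(\partial+2r)G-2\kappa=\ell^2\big(\ell^{-1}(G/\ell)'\big)'-2\kappa .$$

Two integrations show that this linear map of $(G,\kappa)$ is onto, with kernel spanned by $(\ell,0)$.

The variations $\dot G=\dot g-2\langle g\dot g\rangle$ correspond bijectively to the hyperplane $\langle(1+2g)\dot G\rangle=0$. Hence

$$DR(p)\text{ is bijective}\iff\langle(1+2g)\ell\rangle\ne0. \tag{9}$$

Direct integration gives $\langle\ell\cos2\pi\tau\rangle=-\frac34\langle\ell\rangle$. So $g_0=\frac23\cos2\pi\tau$ satisfies $\langle(1+2g_0)\ell\rangle=0$. For small $\delta>0$, set

$$g_\pm=g_0\pm\delta(\ell-\langle\ell\rangle)>-1 .$$

Then $G_+-G_-=2\delta\ell$, and $\langle(1+2g_\pm)\ell\rangle=\pm2\delta(\langle\ell^2\rangle-\langle\ell\rangle^2)\ne0$. Take $\kappa_\pm=0$ and choose $(\psi_\pm,\mu_\pm)$ so that the two values of $R_2$ agree. ∎

**Lemma 6.4.** Let $p(\varepsilon)$ be a polynomial path of parameters with $DR(p(0))$ bijective. For all sufficiently small $\varepsilon$, the operator $DF(\mathcal A_\varepsilon(p(\varepsilon)))$ has an inverse of norm at most $\varepsilon^{-K_0}$. The exponent $K_0$ does not depend on the path.

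The proof is in Appendix A.

**Proof of Theorem 6.1.** Fix a large integer $K$ and seek $p(\varepsilon)=p_-+\sum_{k=1}^K\varepsilon^kp_k$. By Lemma 6.2, $p_k$ first enters the data at order $\varepsilon^{k+2}$, through $DR(p_-)p_k$. Lemma 6.3 lets us choose the $p_k$ successively so that

$$\|F(\mathcal A_\varepsilon(p(\varepsilon)))-F(\mathcal A_\varepsilon(p_+))\|_{C^{2+\gamma}}=O(\varepsilon^{K}).$$

On a $C^\gamma$ ball of radius $\varepsilon^2$ around $\mathcal A_\varepsilon(p(\varepsilon))$, the norm of $D^2F$ is bounded by a fixed power of $1/\varepsilon$. To see this, rescale space and time by $\varepsilon$. The equations become uniformly parabolic, so local Schauder estimates and the maximum principle give polynomial bounds for (8) and its first two variations.

Take $K$ large and then $\varepsilon$ small. Lemma 6.4 and Newton's method give an exact solution of

$$F(\mathcal A_-)=F(\mathcal A_+),\qquad\mathcal A_+=\mathcal A_\varepsilon(p_+),$$

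within $\varepsilon^2$ of $\mathcal A_\varepsilon(p(\varepsilon))$, with $DF$ invertible at both points. The two diffusions differ, because

$$\varepsilon^{-1}(a_+-a_-)\circ f\longrightarrow(f')^2(g_+-g_-)\not\equiv0 .$$

By the inverse function theorem, $F$ maps disjoint neighborhoods $U_\pm$ of $\mathcal A_\pm$ onto the same open set. By Lemma 5.2, each smooth element of either neighborhood has a smooth partner in the other. This proves the theorem for $d=1$.

For $d\ge2$, use Lemma 5.2(3) to choose a smooth element of $U_-$ whose product with Brownian motion has invertible $DF$. The corresponding product of its partner has the same data. Every smooth diffusion near this second product then has a partner near the first. The partner is smooth by Lemma 5.2(1). ∎

**Remark 6.5.** No finite-time correction of the conditional mean and covariance can distinguish these pairs. By Corollary 3.5, one additional scalar moment identifies a generic member of the same open set.

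## 7 Conclusion

For a generic uniformly elliptic diffusion with bounded coefficients, $d(d+3)/2+1$ conditional expectations at one sampling time determine the generator wherever they are known. The limits of small sampling time and large dictionary are therefore not needed for identification. For the moment dictionary, removing the cubic observable destroys identification on an open set of periodic diffusions.

Three questions remain. The generic theorem does not decide whether a particular analytic model is identified, and we do not know whether one finite set of moments identifies every diffusion. Unbounded drifts and degenerate noise are not covered. Finally, we have proved no convergence rate for data on a bounded window and no guarantee for solving the nonconvex least-squares problem.

## Appendix A. Proof of Lemma 6.4

Work in the variable $\tau$. Then

$$\mathcal B=(1+O(\varepsilon^2))\,\partial+\varepsilon\alpha\,\partial^2,$$

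with constant drift and $\alpha\to1+g$ smoothly. Put $P_t=e^{t\mathcal B}$ and $P=P_1$. Let $h$ denote either $f\circ(\mathrm{id}+\varepsilon\psi)$ or its square, and put $u_t=P_th$.

A periodic variation $E=e_2\partial^2+e_1\partial$ changes the data by

$$y=\int_0^1P_{1-t}Eu_t\,dt .$$

Norms of $y$ below include both choices of $h$ and are taken on $[0,1]$. They are uniformly equivalent to the corresponding norms of $DF\,E$.

For $t\le1/\varepsilon$, the derivative of the stochastic flow is an exponential martingale with uniformly bounded moments. Differentiation and the Bismut–Elworthy–Li formula [20] give

$$\|(P_t\phi)'\|_\infty\le C\|\phi'\|_\infty,\qquad\|(P_t\phi)'\|_\infty\le C(\varepsilon t)^{-1/2}\|\phi\|_\infty. \tag{10}$$

For $t\le1$, these estimates also hold with polynomial weights.

**Step 1: change of unknowns.** By the Fredholm alternative, $e_i=\mathcal Bs_i+\varepsilon m_i$ for unique constants $m_i$ and periodic functions $s_i\in C^{2+\gamma}$ of mean zero. Set $S=s_2\partial^2+s_1\partial$. Direct calculation gives $E=\mathcal BS-S\mathcal B+\varepsilon H$, where

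$$H=-2(\alpha s_2'-\alpha's_2)\,\partial^3+(m_2+\alpha''s_2-2\alpha s_1'+\alpha's_1)\,\partial^2+m_1\partial .$$

Consequently,

$$y=PSh-SPh+\varepsilon\int_0^1P_{1-t}Hu_t\,dt. \tag{11}$$

We use the product formula

$$P(s\phi)=(Ps)(P\phi)+2\varepsilon\int_0^1P_{1-t}\big(\alpha\,(P_ts)'(P_t\phi)'\big)\,dt,$$

and the estimate $Ph^{(i)}-u_1^{(i)}=O(\varepsilon)$, valid with all derivatives. They turn (11) into

$$\sum_{i=1}^2(Ps_i-s_i)\,u_1^{(i)}=y+\varepsilon\sum_{i=1}^2k_iPs_i+\varepsilon\int_0^1P_{1-t}q_t\,dt. \tag{12}$$

Here the $k_i$ are uniformly smooth. The function $q_t$ is linear in $s,s',(P_ts)'$ and $m$, with uniformly smooth coefficients of polynomial growth.

**Step 2: compactness.** Put

$$Z=\|s\|_{C^1}+|m|+\varepsilon^{-1}\|y\|_{C^1}.$$

The $2\times2$ matrix $(u_1^{(i)})$ is uniformly invertible on $[0,1]$. By (10) and (12), the periodic function $Q=Ps-s$ satisfies

$$\|Q\|_\infty\le C\varepsilon Z,\qquad\|Q'\|_\infty\le C\sqrt\varepsilon\,Z .$$

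For $1\le k\le1/\varepsilon$, apply (10) to $s=P^ks-\sum_{j<k}P^jQ$. This gives

$$\|s'\|_\infty\le C(\varepsilon k)^{-1/2}\|s\|_\infty+C(\varepsilon k)^{1/2}Z .$$

Choose $\varepsilon k$ close to a sufficiently small constant. Then

$$Z\le C\big(\|s\|_\infty+|m|+\varepsilon^{-1}\|y\|_{C^1}\big). \tag{13}$$

**Step 3: the limit equation.** We claim that $Z\le C\varepsilon^{-1}\|y\|_{C^1}$ for small $\varepsilon$. Otherwise there is a sequence $\varepsilon\to0$ with $Z=1$ and $y/\varepsilon\to0$ in $C^1$. Along a subsequence, $s$ converges uniformly, $s'$ converges weakly-$*$, and $m$ converges. By (13), the limit $(s,m)$ is nonzero.

Divide (11) by $\varepsilon$ and pass to the limit in distributions. Duhamel's formula for the adjoint, applied to test functions, shows that $P_t$ converges to translation by $t$ and that $(P-T)/\varepsilon$ converges to $T\partial^2$. The integral in (11) therefore averages the coefficients of $H$ over a period. For $h=f$ and $h=f^2$, we obtain

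$$2\big(s_2'-2\langle gs_2'\rangle\big)h'''+(s_2''+2s_1'+\dot\mu)\,h''+(s_1''+m_1)\,h'=0,$$

where $\dot\mu=m_2+\langle\alpha''s_2-2\alpha s_1'+\alpha's_1\rangle$.

This is the equation $DR(p(0))(s_1,s_2',\dot\mu,m_1)=0$. Its solutions are smooth, by the ordinary differential equations in the proof of Lemma 6.3. Bijectivity and $\langle s_2\rangle=0$ force $(s,m)=0$, a contradiction.

**Step 4: Hölder norms.** As in the proof of Theorem 6.1, the Schauder constants are bounded by fixed powers of $1/\varepsilon$. Solve (12) for $s$. The $C^1$ bound of Step 3 first gives a $C^{1+\gamma}$ bound, and a second application gives a $C^{2+\gamma}$ bound. Since $e_i=\mathcal Bs_i+\varepsilon m_i$,

$$\|E\|_{C^\gamma}\le\varepsilon^{-K_0}\|DF\,E\|_{C^{2+\gamma}}$$

for a fixed $K_0$ and all sufficiently small $\varepsilon$. Thus $DF$ is injective. It has index zero by Lemma 5.2, so it is invertible with the stated bound. ∎
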